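# Can a Weak LLM Guide RL? Replacing Bellman Completeness with a Noisy Policy Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

A large language model (LLM) can give a reinforcement learning (RL) agent a policy prior. The guarantee of Zhang et al. (2024) for this approach needs the prior to be close to optimal in KL divergence. It also grows with the number of states, which for a language agent is the number of histories. We show that a prior at infinite divergence can reduce sample complexity exponentially.

Suppose that the LLM's answer at each history is drawn once and never changes, that answers at different histories are independent, and that on average they favor the optimal action over each suboptimal one by a known margin $\gamma$. If $Q^*$ lies in a finite class $\mathcal F$ of eluder dimension $d$, our algorithm GROVE finds an $\epsilon$-optimal policy in $\tilde O(H^4d\log|\mathcal F|/(\gamma^2\epsilon^2))$ episodes of length $H$. It needs no Bellman completeness, simulator, coverage or action gap, and the bound does not involve the number of states or actions.

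The result extends to weakly dependent errors, given a finite class containing the policy that the LLM favors. A variant runs in polynomial time when $Q^*$ is linear, the errors are independent, and the mean answer mixes an optimal policy with known noise. We also prove two exponential lower bounds. Without bounded eluder dimension, a prior that is right 99% of the time is not enough. If errors can recur across histories, a prior that is wrong at only polynomially many observations is not enough, even for linear $Q^*$.

## 1 Introduction

LLMs are widely used to propose actions in interactive tasks. Their proposals are often wrong, and asking again may not help: a model that confuses two objects in some context tends to do so whenever it sees that context. Zhang et al. (2024) asked whether such a model can still make RL more sample-efficient. Their algorithm LINVIT regularizes optimistic value iteration toward the LLM policy. Its analysis gives $\tilde O(\epsilon_{\rm LLM}H^6SA^4/\epsilon^2)$ episodes for $S$ states and $A$ actions, where $\epsilon_{\rm LLM}$ bounds $\mathrm{KL}(\pi^*\|\pi^{\rm LLM})$ along optimal trajectories.

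However, the state of a language agent is its history, so $S$ is exponential in $H$. A model that errs confidently at a constant fraction of steps also has a large or infinite divergence. The usual remedy for large $S$ is a class of value functions, but knowing a simple class that contains $Q^*$ is not enough. Even linear classes require exponentially many episodes (Weisz et al., 2021; Wang et al., 2021). Positive results add something substantial, such as Bellman completeness (Jin et al., 2021), or an exact expert together with resets (Amortila et al., 2022). This leads to our question:

> *Can a prior that is only slightly better than chance, and that never corrects its errors, make an exponentially hard RL problem easy?*

We show that it can, provided that its errors at different histories are independent or weakly dependent. For value classes of bounded eluder dimension, such a prior does the work of Bellman completeness (Theorems 1 and 2).

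The main idea is that a persistent error does limited damage in a tree of histories. We first turn the LLM into a *guide* that is wrong at few histories, without learning which ones. Following the guide can still give reward zero, since one mistake may be fatal. But each wrong history has only one ancestor in each earlier layer. Rollouts of the guide are therefore valid measurements of $Q^*$, except from a few starting points. A regression that may discard these points learns $Q^*$ elsewhere without bootstrapping, and tabular optimism handles what remains.

The same argument gives a bound that is linear in a KL divergence and free of $S$ and $A$, when the divergence is summed over all histories (Theorem 3). It gives a polynomial-time algorithm for linear $Q^*$ under a known noise model (Theorem 4). Theorem 5 shows that the eluder condition cannot be dropped. Theorem 6 shows that the divergence of Zhang et al. cannot replace the one in Theorem 3.

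## 2 Background

**Reinforcement Learning.** We consider an episodic problem with horizon $H$, a finite action set $\mathcal A$, and countable disjoint layers of states $\mathcal S_1,\dots,\mathcal S_H$. The first state is drawn from a fixed distribution. At a pair $x=(s,a)$, the environment draws a reward and a next state. Rewards are nonnegative and sum to at most 1 on every trajectory. The learner interacts only through complete episodes.

**States are histories:** each state in $\mathcal S_{h+1}$ is reached from exactly one pair in layer $h$. This does not restrict the environment, which may be stochastic and partially observed.

We write $Q^\pi$ and $V^\pi$ for the value functions of $\pi$, with value zero after step $H$, and $J(\pi)=\mathbb E V^\pi(s_1)$. Unless stated otherwise, $\pi^*(s)$ is the first maximizer of $Q^*(s,\cdot)$ in a fixed ordering of $\mathcal A$.

**Value Function Approximation.** The learner knows a finite class $\mathcal F$ of real functions on pairs, with $|\mathcal F|\ge2$. Let $\dim(\mathcal F,w)$ be the length of the longest sequence $x_1,\dots,x_n$ such that, for every $i$, some $f,g\in\mathcal F$ satisfy
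$$|f(x_i)-g(x_i)|>w,\qquad \sum_{j<i}(f(x_j)-g(x_j))^2\le w^2 .$$
For a target accuracy $\epsilon\in(0,1)$, we call any known bound $d\ge1$ on $\sup_{w\ge\epsilon/(12H)}\dim(\mathcal F,w)$ the *eluder dimension* (Russo and Van Roy, 2013). For linear functions with bounded features and parameters, it can be taken to be the feature dimension times a logarithmic factor.

**Decision-Making with LLMs.** The prior is a table with one row $\pi^{\rm LLM}(\cdot|s)$ for each history $s$. The table is drawn once, independently of the randomness of the environment and the learner. The learner may read the row of any state it visits. A second reading returns the same row, so repetition cannot average out errors.

## 3 Using the Language Model as a Rollout Guide

We first explain the motivation for the algorithm and then give its three components.

**Motivation.** Under realizability alone, regressing one layer's values on estimates for the next layer can multiply the error at every step. Regressing on Monte Carlo returns avoids this, but it needs an optimal policy for the rollouts. We use the LLM to build a substitute for that policy.

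Fix a deterministic target policy $\pi^\circ$ with value functions $Q^\circ,V^\circ$. The main case is $\pi^\circ=\pi^*$. A *guide* is a procedure that answers a state with an action. It may use the LLM and the past, but it must repeat its answer when a state recurs. A *mistake* is a state $s$ that the guide has answered with an action $a$ such that $Q^\circ(s,a)\ne V^\circ(s)$. Each state is counted once.

Our algorithm is *Guided Rollouts with Optimistic Value Estimation* (GROVE). It takes positive integers $T,M,\lambda$, an approximation error $\zeta\ge0$, and a failure probability $\delta$. Put $\iota=\log(8HT^2/\delta)$.

> **Algorithm 1: GROVE**
>
> For $t=1,\dots,T$:
>
> 1. Compute $U^t$ by (1) and $\overline Q^t$ by (2) from the first $t-1$ iterations. Let $\pi^t$ be greedy for $\overline Q^t$.
> 2. For each $h=1,\dots,H$, run one episode that follows $\pi^t$ at steps $1,\dots,h$ and the guide afterwards. Record its step-$h$ pair $x_h^t$, the reward $r_h^t$ and successor $\tilde s_h^t$ of that pair, and the total reward $Y_h^t$ from step $h$ onward.
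>
> Return $\hat\pi$, which picks one of $\pi^1,\dots,\pi^T$ uniformly at the start of an episode.

**Denoising the Prior.** For our main theorem, the guide keeps a weight $\omega_f$ for each $f\in\mathcal F$, initially 1. At a new state $s$, let $\varphi_f(a)=a$ if $a$ maximizes $f(s,\cdot)$, and let $\varphi_f(a)$ be the first maximizer otherwise. Consider the Markov chain on $\mathcal A$ that moves from $a$ to $\varphi_f(a)$, with $f$ drawn in proportion to $\omega_f$. The guide draws its answer $a$ from a stationary distribution of this chain. It then reads row $s$ and updates
$$\omega_f\leftarrow\omega_f\Big(1+\frac\gamma4G_f\Big),\qquad G_f=\pi^{\rm LLM}(\varphi_f(a)|s)-\pi^{\rm LLM}(a|s).$$
Here $\gamma$ is the margin in Definition 1 below. The guides for the other theorems appear in the appendix.

**Trimmed Regression.** Fix a layer $h$. For a set $E$ of pairs, let
$$L_E(f)=\sum_{i<t:\ x_h^i\notin E}\big(f(x_h^i)-Y_h^i\big)^2 .$$
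Put $\beta=2\log|\mathcal F|+6M\iota+4T\zeta^2$, and let $E,E'$ range over sets of at most $M$ pairs among $x_h^1,\dots,x_h^{t-1}$. For $x$ in layer $h$, define
$$\mathcal C_h^t=\Big\{f\in\mathcal F:\ \min_E\max_{E',\,g\in\mathcal F}\big[L_{E\cup E'}(f)-L_{E\cup E'}(g)\big]\le\beta\Big\},\qquad U^t(x)=\max_{f\in\mathcal C_h^t}f(x)+\zeta.\tag{1}$$
If $\mathcal C_h^t$ is empty, set $U^t(x)=1$. Discarding a pair discards all of its rollouts, which may be most of the data.

**Optimistic Values.** Define
$$\alpha_n=\frac{\lambda+1}{\lambda+n},\qquad \alpha_n^i=\alpha_i\prod_{j=i+1}^n(1-\alpha_j),\qquad b(n)=\sqrt{\lambda\iota/n},\qquad b(0)=\infty .$$
For $x$ in layer $h$, let $t_1<\dots<t_n$ be the iterations before $t$ with $x_h^{t_i}=x$, and write $n^t(x)=n$. We set
$$\overline Q^t(x)=\operatorname{clip}_{[0,1]}\min\Big\{U^t(x),\ \sum_{i=1}^n\alpha_n^i\big(r_h^{t_i}+\overline V^{t_i}(\tilde s_h^{t_i})\big)+b(n)\Big\},\qquad \overline V^t(s)=\max_a\overline Q^t(s,a).\tag{2}$$
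The second term in the minimum is the optimistic Q-learning estimate of Jin et al. (2018). It corrects the pairs that the regression cannot resolve.

## 4 Theory

In this section, $\tilde O$ hides factors polylogarithmic in $1/\delta$ and in the displayed bound. The symbol $c$ denotes a small absolute constant. The learner knows the parameters in the assumptions.

**Definition 1.** The prior has *independent errors with edge* $\gamma\in(0,1]$ if its rows are independent and
$$\mathbb E\big[\pi^{\rm LLM}(\pi^*(s)|s)-\pi^{\rm LLM}(a|s)\big]\ge\gamma$$
for every state $s$ and every suboptimal action $a$.

**Theorem 1.** Suppose that $Q^*\in\mathcal F$ and that the prior has independent errors with edge $\gamma$. With probability at least $1-\delta$, GROVE returns a policy with $J(\hat\pi)\ge J(\pi^*)-\epsilon$ after
$$\tilde O\Big(\frac{H^4\,d\log|\mathcal F|}{\gamma^2\epsilon^2}\Big)\ \text{episodes}.$$

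*Proof.* See §A.1.

For example, the LLM may put all its mass on $\pi^*(s)$ with probability $0.51$, and on the worst action otherwise. In a deterministic environment with unique optimal actions, it then gives the optimal trajectory probability zero, except with probability $0.51^H$. Bounds based on KL divergence or trajectory coverage say nothing in this case.

Independence can be relaxed. It is enough that a vote over any large fixed set of histories is rarely wrong.

**Definition 2.** The prior is *$\kappa$-weak for $\pi^\circ$* if, for every fixed finite set $Z$ of at least $1/\kappa$ states and all fixed actions $a_s\ne\pi^\circ(s)$,
$$\mathbb P\Big(\sum_{s\in Z}\big[\pi^{\rm LLM}(\pi^\circ(s)|s)-\pi^{\rm LLM}(a_s|s)\big]\le0\Big)\le e^{-\kappa|Z|}.$$

Suppose, for instance, that every such summand has mean at least $\gamma$, and that the rows have an unknown dependency graph of maximum degree $m$. By Janson (2004, Theorem 2.1), a sum of $n$ variables in $[-1,1]$ with such a graph falls $v$ below its mean with probability at most $\exp(-v^2/(2(m+1)n))$. An adversary who sees the table and rewrites $k$ rows changes the sum by at most $2k$. Taking $v=\gamma n/2$ shows that the rewritten prior is $\kappa$-weak with
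$$\kappa=\min\Big\{\frac{\gamma^2}{8(m+1)},\ \frac{\gamma}{4k}\Big\}.$$

**Theorem 2.** Let $\pi^\circ$ belong to a known finite class $\Pi$ of deterministic policies, with $|\Pi|\ge2$. Suppose that the prior is $\kappa$-weak for $\pi^\circ$, and that some $f^\circ\in\mathcal F$ has $\|f^\circ-Q^\circ\|_\infty\le c\epsilon/(H\sqrt d)$. With probability at least $1-\delta$, GROVE with a suitable guide returns a policy with $J(\hat\pi)\ge J(\pi^\circ)-\epsilon$ after
$$\tilde O\Big(\frac{H^3d\log|\mathcal F|}{\epsilon^2}+\frac{H^4d\log^3|\Pi|}{\kappa\,\epsilon^3}\Big)\ \text{episodes}.$$
If $\pi^\circ$ is known to be optimal, $\epsilon^3$ improves to $\epsilon^2$.

*Proof.* See §A.1.

So the policy that the LLM favors on average need not be optimal. The learner matches that policy even if the LLM itself earns no reward.

The next theorem needs no randomness in the prior.

**Theorem 3.** Suppose that some $f^\circ\in\mathcal F$ has $\|f^\circ-Q^*\|_\infty\le c\epsilon/(H\sqrt d)$, and that some deterministic optimal policy $\pi^*$ satisfies
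$$\sum_{\text{histories }s}\mathrm{KL}\big(\pi^*(\cdot|s)\,\|\,\pi^{\rm LLM}(\cdot|s)\big)\le K .$$
Let the guide play the LLM's most likely action. With probability at least $1-\delta$, GROVE returns an $\epsilon$-optimal policy after $\tilde O\big(H^3d(\log|\mathcal F|+H(1+K))/\epsilon^2\big)$ episodes.

*Proof.* See §A.1.

Theorems 2 and 3 apply to bounded linear classes by taking $\mathcal F$ to be a net. The confidence set (1) is expensive to compute, but for linear classes there is an efficient alternative.

**Theorem 4.** Suppose that $Q^*(x)=\langle\theta^*,\phi(x)\rangle$, with known features $\phi(x)\in\mathbb R^d$, $\|\phi(x)\|\le1$, $\|\theta^*\|\le B$ and $B\ge1$. Suppose that the rows of the prior are independent and
$$\mathbb E\,\pi^{\rm LLM}(\cdot|s)=\gamma\,\pi^*(\cdot|s)+(1-\gamma)\,\nu(\cdot|s),$$
where $\pi^*$ is any optimal policy, possibly randomized, and $\gamma$ and the policy $\nu$ are known. A variant of GROVE returns an $\epsilon$-optimal policy with probability at least $1-\delta$. Its number of episodes is polynomial in $d,B,H,1/\gamma,1/\epsilon$ and $\log(1/\delta)$. Its running time is polynomial in these quantities and $|\mathcal A|$.

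*Proof.* See §A.2.

Without a prior, linear $Q^*$ admits no polynomial-time algorithm even for a constant number of actions, unless NP = RP (Kane et al., 2022).

We now turn to lower bounds. The first shows that an accurate prior and a realizable class of small log-cardinality do not suffice.

**Theorem 5.** For every $H$ and $\eta\in(0,1/2)$, there is a family of $2^H$ deterministic two-action environments, each of optimal value 1, with the following property. Let the LLM put all its mass on $\pi^*(s)$ with probability $1-\eta$, and on the other action otherwise, independently across histories. Every learner that uses $n$ episodes has
$$\mathbb EJ(\hat\pi)\le(n+1)(1-\eta)^H$$
in some environment of the family, even if it reads the whole table.

*Proof.* See §A.3.

The second shows why errors must be counted by history. It concerns an ordinary MDP. We call its Markov states *observations*, and many histories can end in the same observation.

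**Theorem 6.** For every integer $D\ge2$, there is a family of $2^{O(D\log D)}$ MDPs with optimal value 1, horizon $O(D^2)$ and $2^{O(D\log D)}$ actions. They share a feature map of dimension $O(D^4)$ in which each $Q^*$ is linear. They also share a prior that depends only on the observation. The following hold.

1. In each MDP, the prior's most likely action is optimal at all but $O(D^5)$ observations.
2. In each MDP, the KL divergence from a deterministic optimal policy to the prior is $O(D\log D)$ along that policy's trajectory, and $O(D^6\log D)$ summed over all observations.
3. Every learner that uses $n$ episodes has $\mathbb EJ(\hat\pi)\le\frac12+(n+1)e^{-D}$ in some MDP of the family.

*Proof.* See §A.4.

Thus no bound of the form in Theorem 3 holds for the trajectory divergence of Zhang et al., or even for the sum over observations. The prior in Theorem 6 is common to the family, so the theorem also shows that our assumptions on $\mathcal F$ are insufficient by themselves.

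## 5 Related Work

**Reinforcement Learning with a Prior.** Zhang et al. (2024) and Tiapkin et al. (2024) regularize toward a prior in models that are already learnable without one. Golowich and Moitra (2022) study tabular Q-learning with value advice. Foster et al. (2025) relate the computational cost of exploration to the coverage of a base model. Our rollouts were suggested by the Monte Carlo estimator in SLINVIT, the practical algorithm of Zhang et al.

**Learning with Realizable Values.** Besides completeness, known ways around the lower bounds of Weisz et al. (2021) and Wang et al. (2021) include state revisits with an action gap (Li et al., 2021) and resets with coverability (Mhammedi et al., 2024). The closest result is Delphi (Amortila et al., 2022). It uses resets and very few queries to an exact expert, and it assumes linear state values, or linear action values with deterministic dynamics. We make more queries, but allow a weak and persistently wrong expert, stochastic dynamics and nonlinear classes, without resets.

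**Learning from Noisy Advice.** Sekhari et al. (2023), Sriraman et al. (2026) and *The Price of Noise in Online Imitation Learning* (2026) study imitation when each query returns a fresh noisy label. Theorem 5 shows that guarantees polynomial in $H$ and $\log|\Pi|$ do not carry over to persistent errors. Viano et al. (2026) study imitation when the expert's action-value function is realizable. Boczkowski et al. (2021) study permanently noisy advice for search in trees, without function approximation.

**Techniques.** Several ingredients come from earlier work.

- Rolling in with the learner and out with an expert follows Ross and Bagnell (2014).
- Trimmed least squares goes back to Rousseeuw (1984).
- The stationary-distribution guide adapts Blum and Mansour (2007).
- The guide for dependent errors combines halving (Littlestone, 1988) with transcript counting from adaptive data analysis (Roth and Roughgarden, 2010; Dwork et al., 2015).
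- The linear guide adapts Bärmann et al. (2017).
- Theorem 6 uses the leaking transitions of Wang et al. (2021). Its new part is a coding gadget that confines the prior's errors to few observations.

## 6 Conclusion

For realizable value classes of bounded eluder dimension, a policy prior can make RL sample-efficient without being close to optimal. A small edge suffices if its errors are independent or weakly dependent across histories. By contrast, a few errors that recur across many histories can leave the problem exponentially hard.

We have not tested whether actual LLMs satisfy these conditions. We also do not claim optimal dependence on $H,d,\gamma$ or $K$. Two questions remain open here: whether Theorem 1 holds when random errors are attached to observations instead of histories, and how much knowledge of the noise Theorem 4 really needs.

## Appendix A: Proofs of the Theorems

Throughout, $C$ denotes an absolute constant. We use Ville's inequality: a nonnegative supermartingale started at 1 ever reaches $1/p$ with probability at most $p$.

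### A.1 Proof of Theorems 1, 2 and 3

The first lemma reduces suboptimality to the smaller of two uncertainties, one from the regression and one from the table.

**Lemma 1.** Run GROVE with any guide and any functions $U^t$ computed from the first $t-1$ iterations. With probability at least $1-\delta/2$, the following implication holds. Suppose that $Q^\circ\le U^t\le Q^\circ+W^t+2\zeta$ for all $t$, where $W^t\ge0$. Put
$$u_h^t=\min\{1,\ W^t(x_h^t),\ 2b(n^t(x_h^t))\},\qquad \Xi_h=\sum_{t=1}^Tu_h^t+2\zeta T+3\sqrt{2T\iota}.$$
Then
$$J(\pi^\circ)-J(\hat\pi)\le\frac eT\sum_{h=1}^H\Xi_h+\frac H\lambda .$$
The last term can be dropped if $\pi^\circ$ is optimal and $\lambda=H$.

*Proof.* See §B.1.

The next lemma shows that the two uncertainties are rarely large together.

**Lemma 2.** Suppose that $\|f^\circ-Q^\circ\|_\infty\le\zeta$ for some $f^\circ\in\mathcal F$. With probability at least $1-\delta/2$, either the guide makes more than $M$ mistakes, or the functions $U^t$ in (1) satisfy the hypothesis of Lemma 1 with
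$$\sum_{t=1}^Tu_h^t\le\frac{\epsilon T}{12H}+2\sqrt{d\,\Gamma T}\quad\text{for every }h,\qquad\text{where }\Gamma=4\beta+11M\lambda\iota .$$

*Proof.* See §B.2.

Combine the two lemmas. With probability at least $1-\delta$, either the guide makes more than $M$ mistakes or
$$J(\pi^\circ)-J(\hat\pi)\le\frac\epsilon4+CH\sqrt{\frac{d(\log|\mathcal F|+\lambda M\iota)}T}+CH\sqrt d\,\zeta+\frac H\lambda .\tag{3}$$
If $\pi^\circ$ is optimal, take $\lambda=H$ and drop the last term. Otherwise take $\lambda=\lceil4H/\epsilon\rceil$. When $\zeta\le c\epsilon/(H\sqrt d)$, we can make the right side at most $\epsilon$ with
$$HT=\tilde O\big(H^3d(\log|\mathcal F|+\lambda M)/\epsilon^2\big)\tag{4}$$
episodes. It remains to bound the number of mistakes.

**Lemma 3.** Under the assumptions of Theorem 1, with probability at least $1-\delta$, the guide of Section 3 makes at most $8\gamma^{-2}\log(4|\mathcal F|/\delta^2)$ mistakes.

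*Proof.* See §B.3.

**Lemma 4.** Under the assumptions of Theorem 2, there is a guide that, with probability at least $1-\delta$, makes at most $C\kappa^{-1}\log^3(HT|\Pi|/\delta)$ mistakes in a run of GROVE.

*Proof.* See §B.4.

Substitute these bounds for $M$ in (4) and replace $\delta$ by $\delta/2$. This proves Theorems 1 and 2.

For Theorem 3, suppose that the most likely action at $s$ is not $\pi^*(s)$. Then $\pi^{\rm LLM}(\pi^*(s)|s)\le1/2$, so $s$ contributes at least $\log2$ to the sum bounded by $K$. Hence (4) applies with $M=\lceil1+2K\rceil$. ∎

### A.2 Proof of Theorem 4

Write $\operatorname{gap}(s,a)=V^*(s)-Q^*(s,a)\in[0,1]$.

**Lemma 5.** Under the assumptions of Theorem 4, there is a polynomial-time guide with the following property. With probability at least $1-e^{-\iota}$, the gaps of its answers, summed over distinct states, are at most $R=8BH\sqrt{T\iota}/\gamma$.

*Proof.* See §B.5.

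Run GROVE with this guide, $\lambda=H$ and $\zeta=0$, and replace (1) by ridge regression on first visits. Fix a layer $h$. Let $I_t$ contain the iterations $i<t$ with $n^i(x_h^i)=0$, and write $\phi_i=\phi(x_h^i)$. Set
$$\Lambda_t=I+\sum_{i\in I_t}\phi_i\phi_i^\top,\qquad\hat\theta_t=\Lambda_t^{-1}\sum_{i\in I_t}\phi_iY_h^i,\qquad U^t(x)=\langle\hat\theta_t,\phi(x)\rangle+\rho\|\phi(x)\|_{\Lambda_t^{-1}},$$
where $\rho=B+\sqrt{Hd\iota}+\sqrt{HR}$.

*Confidence bound.* Telescoping along the episode gives $Y_h^i=Q^*(x_h^i)+\xi_i-c_i$, where
$$\xi_i=\sum_{j\ge h}\big(r_j+V^*(s_{j+1})-Q^*(x_j)\big),\qquad c_i=\sum_{j>h}\operatorname{gap}(x_j)\in[0,H].$$
The term $\xi_i$ is a sum of at most $H$ martingale differences, each in an interval of length 1. It is therefore conditionally $\sigma$-sub-Gaussian with $\sigma^2=H/4$. By Abbasi-Yadkori et al. (2011, Theorem 1), with probability at least $1-e^{-\iota}$, for all $t$,
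$$\Big\|\sum_{i\in I_t}\phi_i\xi_i\Big\|_{\Lambda_t^{-1}}^2\le\sigma^2(\log\det\Lambda_t+2\iota)\le Hd\iota .$$
Rollouts from distinct pairs of layer $h$ share no later state, so $\sum_{i\in I_t}c_i\le R$. Therefore
$$\Big\|\sum_{i\in I_t}\phi_ic_i\Big\|_{\Lambda_t^{-1}}^2\le\sum_{i\in I_t}c_i^2\le HR .$$
It follows that $\|\hat\theta_t-\theta^*\|_{\Lambda_t}\le\rho$. Lemma 1 applies with $W^t(x)=2\rho\|\phi(x)\|_{\Lambda_t^{-1}}$. The total failure probability is at most $\delta/2+(H+1)e^{-\iota}\le\delta$.

*Counting.* Put $w=\epsilon/(12H)$. The matrix determinant lemma and the inequality $v\le2\log(1+v)$ on $[0,1]$ give
$$\sum_{i\in I_{T+1}}\|\phi_i\|_{\Lambda_i^{-1}}^2\le2\log\det\Lambda_{T+1}\le2d\iota .$$
So at most $8d\iota\rho^2/w^2$ pairs have $W^t>w$ at their first visit. Since $W^t$ is nonincreasing in $t$, only these pairs can give $u_h^t>w$. For any one pair, the values $u_h^t>w$ sum to at most
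$$1+\sum_{1\le n\le4H\iota/w^2}2\sqrt{H\iota/n}\le9H\iota/w .$$
Hence $\sum_tu_h^t\le wT+72dH\iota^2\rho^2/w^3$.

By Lemma 1, the output is $\epsilon$-optimal once $T\ge CdH^5\iota^2\rho^2/\epsilon^4$. Since
$$\rho^2\le3\big(B^2+Hd\iota+8BH^2\sqrt{T\iota}/\gamma\big),$$
this holds for some $T=\tilde O(d^2B^2H^{14}/(\gamma^2\epsilon^8))$. Evaluating $\pi^t$ at a state takes $|\mathcal A|$ quadratic forms and table lookups, so the running time is polynomial. ∎

### A.3 Proof of Theorem 5

The states are binary strings of length less than $H$, and each action appends a bit. Environment $z\in\{0,1\}^H$ pays 1 if the complete string is $z$, and 0 otherwise. The policy $\pi^*$ plays the next bit of $z$ on prefixes of $z$, and plays 0 elsewhere.

Draw the bits of $z$ independently from Bernoulli($\eta$), and write $p(z)$ for the probability of $z$. Let $\mathbb P_0$ be the law of a table whose recommended actions are independent Bernoulli($\eta$) bits. The law in environment $z$ differs from $\mathbb P_0$ only at the $|z|$ prefixes followed by a 1, where $|z|$ is the number of ones. Its likelihood ratio $\ell_z$ therefore satisfies
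$$p(z)\,\ell_z\le\eta^{|z|}(1-\eta)^{H-|z|}\Big(\frac{1-\eta}\eta\Big)^{|z|}=(1-\eta)^H .$$

Run the output policy for one extra episode. Given the table and all random choices of the learner and its policy, let $\mathcal L$ be the set of at most $n+1$ strings played when every reward is zero. The extra episode can succeed only if $z\in\mathcal L$. Averaging over $z$,
$$\mathbb EJ(\hat\pi)\le\mathbb E_0\sum_{z\in\mathcal L}p(z)\ell_z\le(n+1)(1-\eta)^H.\qquad∎$$

### A.4 Proof of Theorem 6

*Construction.* Choose a prime $q$ with $2D(D+1)\le q\le4D(D+1)$. Let $\mathcal Z\subset\mathbb F_q^{\,q}$ consist of the evaluation vectors of polynomials of degree at most $D$, with coordinates indexed by $\mathbb F_q$. Thus $|\mathcal Z|=q^{D+1}$, and distinct words agree in at most $D$ coordinates. Write $\operatorname{agr}(y,z)$ for the fraction of coordinates where $y$ and $z$ agree.

Set $H=2D(2D+1)+1$ and $p=2D/(2D+1)$. The action set is $\mathcal Z\cup\{\bot\}$. Each observation $o$ has a set $\mathcal G(o)$ of allowed guesses, and every other action behaves like $\bot$.

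| Observation $o$ | Allowed guesses $\mathcal G(o)$ | Effect of $\bot$ |
|---|---|---|
| root (initial) | $\mathcal Z$ | pay $1/2$, go to end |
| select$(i,\sigma)$ | $y_i=\sigma$ | pay $1/2$, go to end |
| test$(i,k,\sigma_0,\dots,\sigma_k)$, $1\le k\le D$ | $y_{i+j}=\sigma_j$ for $0\le j<k$, and $y_{i+k}\ne\sigma_k$ | pay 0, go to select$(i+k,\sigma_k)$ |
| end | none | pay 0, stay |

Here $i$ and the symbols $\sigma,\sigma_j$ range over $\mathbb F_q$.

There is one MDP for each $z\in\mathcal Z$. The allowed guess $y=z$ pays 1 and goes to end. An allowed guess $y\ne z$ pays 0 and goes to end with probability $1-p$. Otherwise it goes to test$(i,k,y_i,\dots,y_{i+k})$, with $(i,k)$ uniform.

These rules apply before step $H$. At step $H$, each action pays $Q_z(o,a)$. This function is zero at end, and elsewhere it is
$$Q_z(o,a)=\begin{cases}\dfrac{D+(D+1)\operatorname{agr}(a,z)}{2D+1}&a\in\mathcal G(o),\\[2mm]\frac12\big(1+\mathbb 1\{z_{i+k}=\sigma_k\}\big)&a\notin\mathcal G(o),\ o\text{ a test},\\[1mm]\frac12&\text{otherwise.}\end{cases}$$
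It is linear in the vector $(1,(\mathbb 1\{z_i=\sigma\})_{i,\sigma})\in\mathbb R^{q^2+1}$. The coefficients do not depend on $z$, and they form the common feature map.

*The optimal values.* We claim that $Q^*=Q_z$ at every step. The correct guess has $Q_z=1$. A wrong guess has $\operatorname{agr}\le D/q\le1/(2D+2)$, and hence $Q_z\le1/2$. So $V_z=\max_aQ_z(\cdot,a)$ satisfies
$$V_z(\text{select}(i,\sigma))=\tfrac12\big(1+\mathbb 1\{z_i=\sigma\}\big).$$
At a test $o$, it satisfies
$$V_z(o)=\tfrac12\big(1+\mathbb 1\{z_{i+k}=\sigma_k\}+\mathbb 1\{z\in\mathcal G(o)\}\big),$$
because the two events are disjoint. The Bellman equation is now immediate for $\bot$ and for the correct guess.

Consider a wrong guess $y$. The words $y$ and $z$ cannot agree at all of $i,\dots,i+D$. If they agree at $i$, their first disagreement is at $i+k$ for exactly one $k\in\{1,\dots,D\}$. Thus
$$\sum_{k=1}^D\mathbb 1\big\{z\in\mathcal G(\text{test}(i,k,y_i,\dots,y_{i+k}))\big\}=\mathbb 1\{z_i=y_i\}.$$
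The expected next value is therefore
$$\frac p2\Big(1+\operatorname{agr}(y,z)+\frac{\operatorname{agr}(y,z)}D\Big)=\frac{D+(D+1)\operatorname{agr}(y,z)}{2D+1}.$$
The claim follows by backward induction.

*The prior.* Let $\pi^*$ play $z$ when $z\in\mathcal G(o)$, and $\bot$ otherwise. This policy is optimal. It plays $z$ at the root, at $q$ selects and at $qD(q-1)$ tests, which is $O(D^5)$ observations.

Let $N=2^{O(D\log D)}$ be the number of observations. Let the prior put mass $1-1/(2N)$ on $\bot$ and spread the rest uniformly over $\mathcal Z$. The divergence is at most $1/N$ where $\pi^*$ plays $\bot$. It is $\log(2N|\mathcal Z|)=O(D\log D)$ where $\pi^*$ plays $z$. The optimal trajectory goes directly from root to end, and $H\le N$. This proves claims 1 and 2.

*Hardness.* Draw $z$ uniformly, and run the output policy for one extra episode. Couple this run with a null run in which all guesses are treated as wrong and step $H$ pays 0. The null run is independent of $z$. The two runs coincide unless the null run guesses $z$, or is away from end at step $H$ of some episode.

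The first event has probability at most $(n+1)H/q^{D+1}\le(n+1)e^{-D}$, since $H\le2q$ and $q\ge12$.

For the second event, note that two consecutive $\bot$ moves lead to end. An episode that is away from end at step $H$ has therefore survived at least $(H-1)/2$ guesses. This has probability at most $p^{D(2D+1)}\le e^{-D}$ in each episode.

When the runs coincide, the extra episode earns at most $1/2$. Otherwise it earns at most 1. Hence $\mathbb EJ(\hat\pi)\le\frac12+(n+1)e^{-D}$ on average over $z$. ∎

## Appendix B: Proofs of Auxiliary Lemmas

### B.1 Proof of Lemma 1

We follow the recursion of Jin et al. (2018). The weights satisfy $\sum_{i=1}^n\alpha_n^i=1$ for $n\ge1$. Their Lemma 4.1, with $\lambda$ in place of $H$, gives
$$\sum_{i=1}^n(\alpha_n^i)^2\le\frac{2\lambda}n,\qquad\sum_{n\ge i}\alpha_n^i=1+\frac1\lambda .\tag{5}$$

*Concentration.* Let $\varepsilon_h^t=r_h^t+V^\circ(\tilde s_h^t)-Q^\circ(x_h^t)$. Given the past and $x_h^t$, it has mean zero and lies in an interval of length 1.

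Fix $h,t_0,n$. Let $t_1,\dots,t_n$ be the first $n$ iterations from $t_0$ onward whose recorded layer-$h$ pair equals $x_h^{t_0}$. Terms for visits that never occur are set to zero. By Azuma's inequality and (5),
$$\Big|\sum_{i=1}^n\alpha_n^i\varepsilon_h^{t_i}\Big|\le b(n)\tag{6}$$
except with probability $2e^{-\iota}$. A union bound over the $HT^2$ choices costs $\delta/4$. It covers every recorded pair, by taking $t_0$ to be its first visit.

Put $\psi_h^t=(\overline V^t-V^\circ)(\tilde s_h^t)$, and define
$$\Phi_h=\sum_t\mathbb E_{\pi^t}(\overline Q^t-Q^\circ)(x_h),\qquad\Psi_h=\sum_t\mathbb E_{\pi^t}(\overline V^t-V^\circ)(s_h),\qquad\Psi_{H+1}=0 .$$
The functions $\overline Q^t$ are fixed before iteration $t$, and the summands lie in $[-1,1]$. By Azuma's inequality, except with probability $2He^{-\iota}\le\delta/4$, every $h$ satisfies
$$\Phi_h\le\sum_t(\overline Q^t-Q^\circ)(x_h^t)+\sqrt{2T\iota},\qquad\sum_t\psi_h^t\le\Psi_{h+1}+\sqrt{2T\iota}.\tag{7}$$
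Assume (6), (7) and the hypothesis on $U^t$.

*Optimism.* For $n\ge1$, the second term in the minimum in (2) equals
$$Q^\circ(x)+\sum_i\alpha_n^i\psi_h^{t_i}+\sum_i\alpha_n^i\varepsilon_h^{t_i}+b(n).$$
For $n=0$ it is infinite. Induction on $t$ gives $\overline Q^t\ge Q^\circ$, and hence $\overline V^t\ge V^\circ$ and $\psi_h^t\ge0$. The same expression gives
$$(\overline Q^t-Q^\circ)(x_h^t)\le u_h^t+2\zeta+\sum_{i=1}^n\alpha_n^i\psi_h^{t_i},\qquad n=n^t(x_h^t).$$

*Recursion.* Sum over $t$. By (5), each $\psi_h^t$ receives total weight at most $1+1/\lambda\le2$. With (7), we obtain
$$\Phi_h\le(1+1/\lambda)\Psi_{h+1}+\Xi_h .$$
Let $R_h=\sum_t\mathbb E_{\pi^t}[V^\circ(s_h)-Q^\circ(x_h)]$. Since $\pi^t$ is greedy, $\Phi_h=\Psi_h+R_h$. Therefore
$$R_h+\Psi_h\le(1+1/\lambda)\Psi_{h+1}+\Xi_h .\tag{8}$$
Telescoping the Bellman equation of $\pi^\circ$ gives $\sum_hR_h=T(J(\pi^\circ)-J(\hat\pi))$.

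In general, sum (8) and use $0\le\Psi_h\le T$. This gives $\sum_hR_h\le\sum_h\Xi_h+HT/\lambda$.

If $\pi^\circ$ is optimal and $\lambda=H$, then $R_h\ge0$. Multiply (8) by $(1+1/H)^{h-1}\in[1,e]$ and sum. The $\Psi$ terms telescope, giving $\sum_hR_h\le e\sum_h\Xi_h$. ∎

### B.2 Proof of Lemma 2

Fix $h$, and write $x_i=x_h^i$ and $Y_i=Y_h^i$.

*Step 1: clean labels.* Consider the episode that records $x_i$, and denote its states, actions and rewards by $s_j,a_j,r_j$. Let $\sigma$ be the first step after $h$ whose state is a mistake, with $\sigma=H+1$ if there is none. Define
$$Y_i^\circ=\sum_{j=h}^{\sigma-1}r_j+V^\circ(s_\sigma).$$
This is the conditional expected return from step $h$ if one switches to $\pi^\circ$ at step $\sigma$, so it lies in $[0,1]$. Since $Q^\circ(s_j,a_j)=V^\circ(s_j)$ for $h<j<\sigma$,
$$\xi_i:=Y_i^\circ-Q^\circ(x_i)=\sum_{j=h}^{\sigma-1}\big(r_j+V^\circ(s_{j+1})-Q^\circ(s_j,a_j)\big).$$
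The event $j<\sigma$ is determined before the transition at step $j$. Hence $\xi_i$ has mean zero given everything up to the choice of $x_i$.

Let $E_t^\circ$ be the set of pairs $x_i$, $i<t$, whose rollout met a mistake. Then $Y_i=Y_i^\circ$ whenever $i<t$ and $x_i\notin E_t^\circ$. Each state in a later layer has exactly one ancestor pair in layer $h$. So if the guide makes at most $M$ mistakes, then $|E_t^\circ|\le M$.

*Step 2: concentration for every discarded set.* Fix $f\in\mathcal F$ and an index set $I\subset\{1,\dots,T\}$ with $|I|\le2M$. Put
$$\Delta_i=(f-f^\circ)(x_i),\qquad\chi_i=\mathbb 1\big\{x_i\notin\{x_j:j\in I,\ j\le i\}\big\}.$$
Both are known once $x_i$ is chosen. By Hoeffding's lemma, $\exp\sum_{i<t}\chi_i(\Delta_i\xi_i-\Delta_i^2/8)$ is a supermartingale. Put $\ell=\log|\mathcal F|+3M\iota$. By Ville's inequality and a union bound,
$$\sum_{i<t}\chi_i\Delta_i\xi_i\le\frac18\sum_{i<t}\chi_i\Delta_i^2+\ell\quad\text{for all }h,t,f,I,\tag{9}$$
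except with probability $H|\mathcal F|(T+1)^{2M}e^{-\ell}\le\delta/2$.

Let $E$ be any set of at most $2M$ recorded pairs. Taking $I$ to be their first occurrence times gives $\chi_i=\mathbb 1\{x_i\notin E\}$. Thus (9) applies to every such $E$, even one chosen from the data.

*Step 3: the confidence set.* Assume (9), and assume that the guide makes at most $M$ mistakes. For a clean label,
$$(f(x_i)-Y_i^\circ)^2-(f^\circ(x_i)-Y_i^\circ)^2\ge\Delta_i^2-2\Delta_i\xi_i-2|\Delta_i|\zeta\ge\tfrac34\Delta_i^2-2\Delta_i\xi_i-4\zeta^2 .$$
Note that $\beta=2\ell+4T\zeta^2$. So for every $f$ and every set $E$ of at most $M$ recorded pairs,
$$L_{E\cup E_t^\circ}(f)-L_{E\cup E_t^\circ}(f^\circ)\ge\frac12\sum_{i<t:\ x_i\notin E\cup E_t^\circ}\Delta_i^2-\beta .$$
This shows that $f^\circ\in\mathcal C_h^t$, with $E_t^\circ$ as the witness in (1).

Now let $f\in\mathcal C_h^t$ have witness $E$. Taking $E'=E_t^\circ$ and $g=f^\circ$ in (1) gives
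$$\sum_{i<t:\ x_i\notin E\cup E_t^\circ}(f-f^\circ)^2(x_i)\le4\beta .\tag{10}$$
Since $f^\circ\in\mathcal C_h^t$, the hypothesis of Lemma 1 holds with $W^t(x)=\max_{f\in\mathcal C_h^t}(f-f^\circ)(x)\ge0$.

*Step 4: counting.* Fix $w\in[\epsilon/(12H),1]$, and let $\mathcal T=\{t:u_h^t>w\}$. If $t\in\mathcal T$, then $n^t(x_t)<4\lambda\iota/w^2$. So each pair occurs at most $1+4\lambda\iota/w^2$ times in $\mathcal T$.

For $t\in\mathcal T$, choose $f\in\mathcal C_h^t$ such that $g_t=f-f^\circ$ has $g_t(x_t)>w$. Apply (10) outside its at most $2M$ discarded pairs, and the occurrence bound on those pairs. This gives
$$\sum_{i\in\mathcal T,\ i<t}\min\{g_t(x_i)^2,w^2\}\le4\beta+2M(w^2+4\lambda\iota)\le\Gamma-w^2 .\tag{11}$$

We now use the bucket argument of Russo and Van Roy. Process $\mathcal T$ in order. Put $t$ in the first bucket whose current members satisfy $\sum_ig_t(x_i)^2\le w^2$; an empty bucket always qualifies. Each bucket that rejects $t$ contributes at least $w^2$ to (11). So at most $\Gamma/w^2$ buckets are used. Each bucket is a sequence as in the definition of $\dim(\mathcal F,w)$, and so has at most $d$ members. Hence $|\mathcal T|\le d\Gamma/w^2$.

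Finally, take $w_0=\max\{\epsilon/(12H),\sqrt{d\Gamma/T}\}$. Then
$$\sum_tu_h^t=\int_0^1|\{t:u_h^t>w\}|\,dw\le w_0T+\frac{d\Gamma}{w_0}\le\frac{\epsilon T}{12H}+2\sqrt{d\Gamma T}.\qquad∎$$

### B.3 Proof of Lemma 3

GROVE reads the LLM only through the guide. When a new state $s$ is requested, row $s$ has not been read. Conditional on the past and on the answer $a$, this row therefore has its original law.

Draw $a$ from the stationary distribution, and draw $f$ independently in proportion to $\omega_f$. Then $\varphi_f(a)$ has the same law as $a$. So $\mathbb E_a\sum_f\omega_fG_f=0$ for every value of the row, and $\sum_f\omega_f$ is a nonnegative martingale started at $|\mathcal F|$. With probability at least $1-\delta/2$, we have $\omega_{Q^*}\le2|\mathcal F|/\delta$ at all times.

If the answer is optimal, then $G_{Q^*}=0$. If it is a mistake, then $\varphi_{Q^*}(a)=\pi^*(s)$, so $G_{Q^*}\in[-1,1]$ has conditional mean at least $\gamma$. Using $(1+v)^{-1}\le1-v+2v^2$ for $|v|\le1/2$, we get
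$$\mathbb E\Big[\Big(1+\frac\gamma4G_{Q^*}\Big)^{-1}\,\Big|\ \text{past},a\Big]\le1-\frac{\gamma^2}4+\frac{\gamma^2}8\le e^{-\gamma^2/8}.$$
Let $m$ be the number of mistakes so far. Then $e^{\gamma^2m/8}/\omega_{Q^*}$ is a supermartingale started at 1. With probability at least $1-\delta/2$, it never exceeds $2/\delta$. On both events, $e^{\gamma^2m/8}\le4|\mathcal F|/\delta^2$. ∎

### B.4 Proof of Lemma 4

The guide is asked about at most $N=H^2T$ distinct states, which we call requests. Put
$$k=\lfloor\log_{3/2}|\Pi|\rfloor+1,\qquad\tau=\Big\lceil\kappa^{-1}\big((k+1)\log(N|\Pi|+1)+\log(1/\delta)\big)\Big\rceil\ge1/\kappa .$$

*The guide.* Suppose that $\pi,\pi'\in\Pi$ differ on at least $\tau$ of the requests so far. Say that $\pi'$ *beats* $\pi$ if, on the first $\tau$ such requests,
$$\sum_s\big[\pi^{\rm LLM}(\pi(s)|s)-\pi^{\rm LLM}(\pi'(s)|s)\big]\le0 .$$
The guide keeps a set $\mathcal V$, initially $\Pi$, and answers by a plurality vote of $\mathcal V$ with fixed tie-breaking. It divides the requests into blocks.

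After each answer, it checks whether some unbeaten $\pi\in\Pi$ differs from its answers on at least $4\tau$ requests of the current block. If so, it *announces* the first such $\pi$. It then removes from $\mathcal V$ every policy that differs from $\pi$ on at least $\tau$ requests of the block, and starts a new block. If $\mathcal V$ becomes empty, it stops announcing and answers new requests with a fixed action.

*There are at most $k$ announcements.* At an announcement, choose $4\tau$ requests of the block where $\pi$ differs from the plurality answer. At each of them, at most half of $\mathcal V$ agrees with $\pi$. A surviving policy agrees with $\pi$ on more than three quarters of them. By Markov's inequality, at most two thirds of $\mathcal V$ survives. After $k$ announcements, $\mathcal V$ would be empty.

*The target is never beaten.* The *transcript* of a run lists its announced policies together with the indices of the requests at which they were announced. There are at most $(N|\Pi|+1)^k$ transcripts.

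Fix the environment's randomness, which is independent of the table. For any transcript, consider the run in which the guide makes exactly the prescribed announcements. This run does not read the table, so its sequence of requests is fixed.

For each $\pi'\in\Pi$, the first $\tau$ requests where $\pi'$ differs from $\pi^\circ$ then form a fixed set, if they exist. By Definition 2, $\pi'$ beats $\pi^\circ$ on that set with probability at most $e^{-\kappa\tau}$. A union bound over transcripts and $\pi'$ gives total probability at most $\delta$. The actual run equals the prescribed run for its own transcript. So $\pi^\circ$ is never beaten, with probability at least $1-\delta$.

*Counting mistakes.* On this event, $\pi^\circ$ beats every policy that differs from it on at least $\tau$ requests. An announced policy therefore differs from $\pi^\circ$ on fewer than $\tau$ requests so far, and $\pi^\circ$ stays in $\mathcal V$.

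Since $\pi^\circ$ is unbeaten, a block ends no later than the $4\tau$-th answer in it that differs from $\pi^\circ$. Every mistake is such an answer. The number of mistakes is at most
$$4\tau(k+1)\le C\kappa^{-1}\log^3(HT|\Pi|/\delta).\qquad∎$$

### B.5 Proof of Lemma 5

Put $N=H^2T$, $G=2/\gamma$, $\eta=B/(G\sqrt N)$ and $\theta_1=0$. At its $i$-th new state $s_i$, the guide answers with $a_i\in\arg\max_a\langle\theta_i,\phi(s_i,a)\rangle$. It then reads row $s_i$ and forms
$$g_i=\frac1\gamma\sum_a\big[\pi^{\rm LLM}(a|s_i)-(1-\gamma)\nu(a|s_i)\big]\phi(s_i,a)-\phi(s_i,a_i).$$
It sets $\theta_{i+1}$ to the projection of $\theta_i+\eta g_i$ onto the ball of radius $B$.

We have $\|g_i\|\le G$, and there are at most $N$ new states. The regret bound for projected gradient ascent (Zinkevich, 2003) gives
$$\sum_i\langle\theta^*-\theta_i,g_i\rangle\le\frac{B^2}{2\eta}+\frac{\eta NG^2}2=BG\sqrt N .$$
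Row $s_i$ has not been read before, so the conditional mean of $g_i$ is
$$\bar g_i=\sum_a\pi^*(a|s_i)\phi(s_i,a)-\phi(s_i,a_i).$$
Here $\langle\theta^*,\bar g_i\rangle=\operatorname{gap}(s_i,a_i)$, and $\langle\theta_i,\bar g_i\rangle\le0$ by the choice of $a_i$. Each term $\langle\theta^*-\theta_i,g_i\rangle$ lies in $[-2BG,2BG]$. By Azuma's inequality, with probability at least $1-e^{-\iota}$,
$$\sum_i\operatorname{gap}(s_i,a_i)\le\sum_i\langle\theta^*-\theta_i,\bar g_i\rangle\le BG\sqrt N+2BG\sqrt{2N\iota}\le4BG\sqrt{N\iota}=R.\qquad∎$$
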